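\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{rmrk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\elog}{\varepsilon_{\mathsf{log}}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{A rank-width dichotomy for high-accuracy entropic multi-marginal optimal transport with quadratic costs on unweighted graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

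\begin{document}
\maketitle

\begin{abstract}
Graphical models and low-rank approximations both reduce the cost of evaluating marginals in the multi-marginal Sinkhorn algorithm. In this work, we determine how far their combination reaches when every edge of a graph carries the squared Euclidean cost on a unit cube of fixed dimension. If a class of graphs has bounded rank-width, a non-negative low-rank tensor network yields the marginals and the entropic transport cost to accuracy $\eps$ in time polynomial in the input size, the inverse regularization parameter and $\log(1/\eps)$. For every other recursively enumerable class, no algorithm of any kind achieves this running time, unless $\mathsf{FPT}=\#\mathsf{W}[1]$. The same dichotomy holds for every symmetric rational polynomial cost whose mixed Hessian does not vanish identically on the diagonal. The hardness proof lifts the grid theorem for vertex-minors from arithmetic modulo $2$ to arithmetic modulo $2^b$.
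\end{abstract}

\section{Introduction}

Multi-marginal optimal transport asks for a joint distribution of $m$ random variables that has prescribed marginals and the least expected cost~\cite{Pass15}. When each variable takes $n$ values, the cost $\cC$ and the transport plan are tensors with $n^m$ entries. Entropic regularization~\cite{Cuturi13,Benamou15} with parameter $\eta>0$ turns the task into finding a diagonal scaling of the Gibbs kernel $\cK=\exp(-\cC/\eta)$. Every step of the Sinkhorn algorithm for this scaling problem needs a marginal of the scaled kernel. For large $m$, the method is only usable if such sums of $n^{m-1}$ terms can be evaluated quickly.

Two kinds of structure are known to help. If the cost is a sum over the edges of a graph of bounded treewidth, marginals can be computed by message passing~\cite{Haasler21,Fan22,Altschuler23}; fast summation accelerates this on trees and circles~\cite{Ba22}. If the cost has low tensor rank, then the Gibbs kernel has a low-rank approximation~\cite{Altschuler23}. Str\"ossner and Kressner~\cite{Stroessner23} treat both structures as tensor networks and combine them. They control the resulting error by $\norm{\log\cK-\log\tilde\cK}_\infty$, where $\tilde\cK$ is the approximate kernel. In their last experiment, one Gaussian kernel is placed on all edges of a graph with circles. They close by noting that some graphs lead to networks too expensive to contract, and they suggest studying non-negative approximations; see~\cite{Tang25} for a numerical approach to the latter. This raises two questions. For which graphs does some low-rank tensor network succeed? When none does, can a different algorithm succeed?

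The known lower bounds do not settle this. When the factors on the edges are part of the input, bounded treewidth characterizes the graph classes with tractable exact summation, by a theorem of Dalmau and Jonsson~\cite{Dalmau04}; see also~\cite{Grohe07,Chandrasekaran08}. Altschuler and Boix-Adser\`a~\cite{Altschuler21} prove that multi-marginal transport with pairwise costs is $\mathsf{NP}$-hard, and their reduction also chooses the edge costs. In applications, however, the edge cost is usually fixed. Treewidth is then no longer decisive. For instance, the squared Euclidean cost on the complete graph gives the barycenter problem, which is tractable in fixed dimension~\cite{Altschuler21b}.

The contribution of this work is to answer both questions for high-accuracy computation on unweighted graphs. We fix the dimension and the edge cost, which is $\norm{x-y}_2^2$ or any other non-degenerate symmetric rational polynomial, and we ask for running times polynomial in the input size, $1/\eta$ and $\log(1/\eps)$. Theorem~\ref{thm:main} states that, if $\mathsf{FPT}\ne\#\mathsf{W}[1]$, a recursively enumerable class of graphs is tractable if and only if it has bounded \emph{rank-width}. No closure property of the class is assumed. The statement covers both the evaluation of marginals and the optimal value of the regularized problem. By Theorem~\ref{thm:network}, all tractable cases are handled by a tree tensor network with non-negative cores. In this setting, low-rank tensor networks therefore run in polynomial time whenever any algorithm does. For the squared Euclidean cost, Theorem~\ref{thm:rank} adds that tensor network approximations of $\cK$ need bounded rank-width even at low accuracy, without any complexity assumption.

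The algorithmic half combines the polynomial approximation of the exponential used in~\cite{Altschuler23} with dynamic programming of the kind known for clique-width~\cite{Courcelle00} and for quantum graph states~\cite{VandenNest07}. The main difficulty is the converse. The structure available in a graph of large rank-width is a vertex-minor, provided by the grid theorem of Geelen, Kwon, McCarty and Wollan~\cite{Geelen23}. Vertex-minors are defined by arithmetic modulo $2$, so they only describe variables with two values, whereas our reduction needs variables with many values. The new step is Theorem~\ref{thm:lifting}: one suitable vertex-minor allows us to produce every even interaction matrix of a given size modulo $2^b$, for all $b$, by correcting one binary digit at a time. The elementary moves are the local transformations of graph states~\cite{VandenNest04,Bahramgiri06}, and the correction follows the pattern of Hensel's lemma. We return to positive kernels by polynomial interpolation~\cite{Valiant79} and pass to transport costs by convex duality, as in~\cite{Singh14,Altschuler21}.

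Section~\ref{sec:setting} defines the problems and states the dichotomy. The tensor network is constructed in Section~\ref{sec:network}. Section~\ref{sec:minors} contains the lifting argument, and Section~\ref{sec:hardness} completes the hardness proof. Low accuracy and examples are discussed in Section~\ref{sec:scope}, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}

We follow the notation of~\cite{Stroessner23}. The functions $\exp$ and $\log$ act on each entry of a tensor, and $\norm{\cdot}_\infty$ is the largest modulus of an entry. The symbol $\times_v$ stands for multiplication by a matrix in mode $v$. The marginal $r_v(\cP)$ is obtained by summing $\cP$ over all indices except the $v$th. The set $\Delta^n$ consists of the probability vectors with $n$ positive entries. Graphs are finite and simple. A graph $G$ has edge set $E(G)$ and adjacency matrix $A_G$. We write $\Z_Q$ for the integers modulo $Q$, represented by $0,\dots,Q-1$.

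\section{Multi-marginal optimal transport on graphs}\label{sec:setting}

\subsection{Mathematical setting}

We fix $d\ge1$ and a polynomial $c\colon\R^d\times\R^d\to\R$ with rational coefficients and $c(x,y)=c(y,x)$. We call $c$ \emph{non-degenerate} if the matrix $\nabla_x\nabla_y c(z,z)$ is non-zero for at least one $z\in\R^d$. The main example is $c(x,y)=\norm{x-y}_2^2$. The repulsive cost $d-\norm{x-y}_2^2$ is another.

An \emph{instance} consists of a graph $G$ on $V=\{1,\dots,m\}$, rational points $x^{(v)}_1,\dots,x^{(v)}_n\in[0,1]^d$ for each $v\in V$, and a rational $\eta\in(0,1]$. Its cost tensor and Gibbs kernel are
\[
\cC_{i_1,\dots,i_m}=\sum_{uv\in E(G)}c\big(x^{(u)}_{i_u},x^{(v)}_{i_v}\big),\qquad \cK=\exp(-\cC/\eta).
\]
Note that $\norm{\cC}_\infty=O(m^2)$. For $r=(r_1,\dots,r_m)\in(\Delta^n)^m$, the optimal entropic transport cost is
\begin{equation}\label{eq:mot}
V^*(r)=\min\big\{\sprod{\cC}{\cP}+\eta\sprod{\cP}{\log\cP}\ :\ \cP\ge0,\ r_v(\cP)=r_v\text{ for all }v\big\}.
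\end{equation}
For a class $\cG$ of graphs, we consider two problems. Both receive an instance with $G\in\cG$ and a tolerance $\eps\in(0,1)$.
\begin{description}
\item[$\mathsf{Marginals}(\cG)$:] Given positive rational vectors $\gamma_1,\dots,\gamma_m$, compute all entries of all marginals of $\cK\times_1\diag(\gamma_1)\cdots\times_m\diag(\gamma_m)$ with relative error at most $\eps$.
\item[$\mathsf{Transport}(\cG)$:] Given a rational $r\in(\Delta^n)^m$, compute $V^*(r)$ with absolute error at most $\eps$.
\end{description}
Let $L$ be the encoding length of the input. Throughout, \emph{polynomial time} means
\begin{equation}\label{eq:time}
\big(L+1/\eta+\log(1/\eps)\big)^{O(1)}
\end{equation}
bit operations. \emph{Fixed-parameter time} allows an additional factor that is an arbitrary computable function of $G$. In both cases, the exponent must not depend on $G$.

The two problems are linked by duality. For $\beta=(\beta_1,\dots,\beta_m)\in(\R^n)^m$, let $Z(\beta)$ be the sum of all entries of the kernel scaled by $\gamma_v=\exp(\beta_v)$. We write $\sprod{\beta}{r}=\sum_v\sprod{\beta_v}{r_v}$.

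\begin{lemma}\label{lem:duality}
We have
\begin{align}
V^*(r)/\eta&=\max_{\beta}\ \sprod{\beta}{r}-\log Z(\beta),\label{eq:dual1}\\
\log Z(\beta)&=\max_{r}\ \sprod{\beta}{r}-V^*(r)/\eta.\label{eq:dual2}
\end{align}
Some maximizer of~\eqref{eq:dual1} satisfies $\norm{\beta_v}_\infty\le2\norm{\cC}_\infty/\eta-\log\min_i(r_v)_i$ for all $v$. Some maximizer of~\eqref{eq:dual2} satisfies $(r_v)_i\ge n^{-1}\exp(-2\norm{\cC}_\infty/\eta-2\norm{\beta_v}_\infty)$ for all $v$ and $i$.
\end{lemma}
\begin{proof}
Let $\cP_\beta$ be the scaled kernel divided by $Z(\beta)$. For a probability tensor $\cP$ with marginals $r$, the relative entropy with respect to $\cP_\beta$ equals
\[
\sprod{\cC}{\cP}/\eta+\sprod{\cP}{\log\cP}-\sprod{\beta}{r}+\log Z(\beta).
\]
Hence $V^*(r)/\eta+\log Z(\beta)\ge\sprod{\beta}{r}$, with equality when $\cP_\beta$ has marginals $r$. Every $r\in(\Delta^n)^m$ arises from some $\beta$ in this way~\cite{Benamou15}. This proves both identities. The quantity $\log\big(r_v(\cP_\beta)_i/r_v(\cP_\beta)_j\big)$ differs from $(\beta_v)_i-(\beta_v)_j$ by at most $2\norm{\cC}_\infty/\eta$. The two bounds follow, because adding a constant to $\beta_v$ does not change $\cP_\beta$ and because some entry of $r_v$ is at least $1/n$.
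\end{proof}

We also use a standard consequence of the ellipsoid method. It is the reduction from weak optimization to weak membership for centered convex bodies~\cite[Section~4.3]{Groetschel88}, applied to the body $\{(y,t):y\in\Omega,\ \Phi(y)\le t\le M+2\}$.

\begin{lemma}\label{lem:ellipsoid}
Let $\Omega$ be a full-dimensional polytope given by rational inequalities, let $M$ be an integer, and let $\Phi\colon\Omega\to[-M,M]$ be convex and continuous. Then $\min_\Omega\Phi$ can be computed with error at most $\delta$ in time polynomial in $\log(1/\delta)$ and the encoding lengths of $\Omega$ and $M$, using evaluations of $\Phi$ to polynomially many digits at rational points of $\Omega$.
\end{lemma}

\subsection{Rank-width and the dichotomy}

A \emph{dimension tree} is a rooted binary tree whose nodes are subsets of $V$. The root is $V$, the leaves are the singletons, and every inner node is the disjoint union of its two children. The \emph{cut matrix} of a node $\alpha$ is the submatrix of $A_G$ with rows $\alpha$ and columns $V\setminus\alpha$. The \emph{width} of the tree is the largest rank of a cut matrix over the field $\Z_2$. The \emph{rank-width} of $G$ is the least width of a dimension tree. This parameter is due to Oum and Seymour~\cite{Oum06}. They prove that a class has bounded rank-width if and only if it has bounded clique-width. For fixed $k$, they also give a polynomial-time algorithm that finds a tree of width at most $3k+1$ for any graph of rank-width at most $k$.

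The assumption $\mathsf{FPT}\neq\#\mathsf{W}[1]$ is equivalent to the statement that the $\ell$-cliques of a graph with $N$ vertices cannot be counted in time $h(\ell)N^{O(1)}$ for any computable $h$~\cite{Flum04}. It follows from the exponential time hypothesis~\cite{Chen06}. A class of graphs is \emph{recursively enumerable} if some algorithm lists its members.

\begin{theorem}\label{thm:main}
Fix $d\ge 1$ and a symmetric polynomial cost $c$ with rational coefficients. Let $\cG$ be a class of graphs.
\begin{enumerate}[a)]
\item If $\cG$ has bounded rank-width, then $\mathsf{Marginals}(\cG)$ and $\mathsf{Transport}(\cG)$ can be solved in polynomial time~\eqref{eq:time}.
\item Suppose that $c$ is non-degenerate and that $\cG$ is recursively enumerable and has unbounded rank-width. Then neither problem can be solved in polynomial time, or even in fixed-parameter time, unless $\mathsf{FPT}=\#\mathsf{W}[1]$.
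\end{enumerate}
For $c(x,y)=\norm{x-y}_2^2$, part b) remains true if $\eta=1$ and all vertices carry the same equispaced points on a line segment.
\end{theorem}

\section{Non-negative low-rank approximations of the Gibbs kernel}\label{sec:network}

A tree tensor network, or hierarchical Tucker representation~\cite{Hackbusch09}, assigns to each node $\alpha$ of a dimension tree a vector $U_\alpha$ that depends on the indices $(i_v)_{v\in\alpha}$. At a leaf, $U_\alpha$ is read from a table. At an inner node, it is a fixed bilinear function of the vectors of the two children. The represented tensor is a fixed linear function of $U_V$. The tables and coefficient arrays are the \emph{cores}, and the lengths of the vectors are the \emph{ranks}. The tree need not resemble the graph $G$.

\begin{theorem}\label{thm:network}
There are constants $\mu$ and $\rho$, depending only on the symmetric polynomial $c$, with the following property. Consider an instance, a dimension tree of width at most $k$ for its graph, and $0<\elog\le1$. Set
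\[
D=\big\lceil\mu m^2/\eta+\log_2(1/\elog)\big\rceil,\qquad R=(D+1)^{1+\rho2^k}.
\]
Then there is a positive tensor $\tilde\cK$ with $\norm{\log\cK-\log\tilde\cK}_\infty\le\elog$ that is represented on this tree with non-negative cores and ranks at most $R$. All marginals of a scaling of $\tilde\cK$ can be evaluated with $O(mnR+mR^3)$ additions and multiplications.
\end{theorem}
\begin{proof}
We approximate the exponential by one polynomial and then represent that polynomial exactly.

\paragraph{Removing signs:}
By symmetry, $-c$ is a sum of terms $a\,(p(x)q(y)+q(x)p(y))$ with monomials $p,q$. If $a<0$, we rewrite the term as
\[
|a|\big(p(x)(1-q(y))+(1-q(x))p(y)\big)-|a|p(x)-|a|p(y).
\]
Let $\varphi\colon[0,1]^d\to[0,1]^\rho$ list the functions $p$ and $1-p$ for all monomials that occur. We obtain
\[
-c(x,y)=\varphi(x)^TW\varphi(y)-c_0(x)-c_0(y)
\]
with a symmetric non-negative matrix $W$ and a polynomial $c_0$. Abbreviating $x_v=x^{(v)}_{i_v}$, we have
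\begin{equation}\label{eq:split}
\cK_{i_1,\dots,i_m}=e^{S}\prod_{v}e^{-\deg(v)c_0(x_v)/\eta},\qquad S=\frac1\eta\sum_{uv\in E(G)}\varphi(x_u)^TW\varphi(x_v).
\end{equation}

\paragraph{Approximation:}
Define $\tilde\cK$ by replacing $e^S$ in~\eqref{eq:split} with $\sum_{j=0}^DS^j/j!$. Let $\mu=1+6\sum_{i,j}W_{ij}$, so that $0\le S\le D/6$. The Lagrange remainder gives
\[
0\le1-e^{-S}\sum_{j=0}^D\frac{S^j}{j!}\le\frac{S^{D+1}}{(D+1)!}\le\Big(\frac{eS}{D+1}\Big)^{D+1}\le2^{-D-1}.
\]
Thus $\norm{\log\cK-\log\tilde\cK}_\infty\le2^{-D}\le\elog$.

\paragraph{Representation:}
Call two vertices of a node $\alpha$ equivalent if they have the same neighbors outside $\alpha$. The cut matrix has at most $2^k$ distinct rows, so there are at most $2^k$ classes. Let the vector $w_\alpha$ consist of
\begin{itemize}
\item the constant $1$,
\item the part $S_\alpha$ of $S$ that comes from edges inside $\alpha$, and
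\item the sum of $\varphi(x_v)$ over each class.
\end{itemize}
It has at most $2+\rho2^k$ entries.

Let $\alpha',\alpha''$ be the children of $\alpha$. Every class of $\alpha$ is a union of classes of the children. Between a class of $\alpha'$ and a class of $\alpha''$, either all edges are present or none. Therefore $S_\alpha$ equals $S_{\alpha'}+S_{\alpha''}$ plus terms $\eta^{-1}(s')^TWs''$, where $s'$ and $s''$ are class sums of the two children. Since both $w_{\alpha'}$ and $w_{\alpha''}$ contain the constant $1$, each entry of $w_\alpha$ is a bilinear form in $(w_{\alpha'},w_{\alpha''})$ with non-negative coefficients.

Let $U_\alpha$ list all monomials of degree $D$ in the entries of $w_\alpha$. There are at most $R$ of them. Each is a product of $D$ of these bilinear forms. Expanding the product expresses it as a bilinear form in $(U_{\alpha'},U_{\alpha''})$ with non-negative coefficients. The vector $U_V$ contains $1,S,\dots,S^D$. Finally, the factors involving $c_0$ are absorbed into the tables at the leaves. This represents $\tilde\cK$.

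One sweep from the leaves to the root and one sweep back yield all marginals. They take $O(nR)$ operations per leaf and $O(R^3)$ operations per inner node.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}a)]
We compute a dimension tree of bounded width by~\cite{Oum06} and apply Theorem~\ref{thm:network} with $\elog=\eps/4$. Then $D$ and $R$ are polynomially bounded. The inner cores are obtained exactly by expanding products of $D$ rational bilinear forms in a bounded number of variables. The entries at the leaves are rational numbers times exponentials. No subtraction occurs during the contraction, and each term of the result is affected by polynomially many roundings. Floating point arithmetic with polynomially many digits therefore solves $\mathsf{Marginals}(\cG)$.

In particular, we can evaluate the convex function $\log Z$ on a box of polynomial side length that contains a maximizer of~\eqref{eq:dual1}. Lemmas~\ref{lem:duality} and~\ref{lem:ellipsoid} then solve $\mathsf{Transport}(\cG)$.
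\end{proof}

\begin{rmrk}
The tensor $\tilde\cK$ does not depend on the scaling, and it satisfies the hypothesis on the kernel in~\cite[Theorem~2]{Stroessner23}. It can be used directly in the Sinkhorn algorithm studied there. The ellipsoid method serves only to obtain a number of iterations polynomial in $\log(1/\eps)$.
\end{rmrk}

\section{Tensor networks and vertex-minors}\label{sec:minors}

In this section, we replace the kernel on each edge by a discrete Fourier matrix. Section~\ref{sec:hardness} will show that an algorithm for the Gibbs kernel can also contract these oscillatory networks.

Let $Q=2^b$ with $b\ge1$, and set $\omega=e^{\pi\im/Q}$ and $\zeta=\omega^2$. An \emph{interaction matrix} is a symmetric matrix $A$ over $\Z_Q$ with zero diagonal. Since $Q$ is even, the parity of its entries is well defined. Given a function $f_v\colon\Z_Q\to\Q(\omega)$ for every index $v$ of $A$, we define the contraction
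\[
T(A,f)=\sum_{\xi}\zeta^{\sum_{u<w}A_{uw}\xi_u\xi_w}\prod_vf_v(\xi_v),
\]
where every $\xi_v$ ranges over $\Z_Q$. Elements of $\Q(\omega)$ are stored by their rational coordinates in the basis $1,\omega,\dots,\omega^{Q-1}$.

We use two kinds of \emph{moves} on interaction matrices. A \emph{deletion} removes the row and the column of an index $v$. A \emph{complementation} at $v$ with parameter $t\in\Z$ replaces
\[
A_{uw}\quad\text{by}\quad A_{uw}+tA_{uv}A_{wv}\qquad\text{for all }u\ne w.
\]
The next lemma shows that a move can be compensated by changing the functions $f_v$. For prime moduli, this is well known from graph states~\cite{VandenNest04,Bahramgiri06}.

\begin{lemma}\label{lem:moves}
Let $A'$ be obtained from the $m\times m$ interaction matrix $A$ by a given sequence of $\nu$ moves. Given $f'$, one can compute $f$ with $T(A,f)=T(A',f')$ in time polynomial in $m$, $Q$, $\nu$ and the encoding length of $f'$ and of the moves.
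\end{lemma}
\begin{proof}
Consider a single move. For a deletion of $v$, we take $f_v$ to be the indicator function of $0$ and keep the other functions.

For a complementation at $v$, let $a_u$ be an integer representative of $A_{uv}$, with $a_v=0$, and let $y=\sum_ua_u\xi_u$. The move multiplies the summand indexed by $\xi$ by
\[
\zeta^{t\sum_{u<w}a_ua_w\xi_u\xi_w}=\omega^{ty^2}\prod_{u\neq v}\omega^{-ta_u^2\xi_u^2}.
\]
Because $Q$ is even, $(y+Q)^2\equiv y^2\pmod{2Q}$. Hence $y\mapsto\omega^{ty^2}$ is a function on $\Z_Q$, and it has the Fourier expansion
\[
\omega^{ty^2}=\sum_{z\in\Z_Q}\kappa(z)\zeta^{zy},\qquad\kappa(z)=\frac1Q\sum_{y\in\Z_Q}\omega^{ty^2}\zeta^{-zy}.
\]
Multiplying $\zeta^{\sum_{u<w}A_{uw}\xi_u\xi_w}$ by $\zeta^{zy}$ has the same effect as replacing $\xi_v$ by $\xi_v+z$. A shift of the summation index now gives $T(A',f')=T(A,f)$ for
\[
f_v(\xi)=\sum_{z\in\Z_Q}\kappa(z)f'_v(\xi-z),\qquad f_u(\xi)=\omega^{-ta_u^2\xi^2}f'_u(\xi)\quad(u\ne v).
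\]
We treat a sequence of moves in reverse order. Each move multiplies a common denominator by at most $Q$ and lengthens the numerators by $O(\log Q)$ bits. This gives the time bound.
\end{proof}

A \emph{local complementation} of a graph at $v$ exchanges edges and non-edges among the neighbors of $v$. A \emph{vertex-minor} of $G$ is a graph obtained from $G$ by local complementations and vertex deletions. A \emph{circle graph} is the intersection graph of a set of chords of a circle. We use the following grid theorem.

\begin{lemma}[Geelen, Kwon, McCarty and Wollan~\cite{Geelen23}]\label{lem:grid}
For every circle graph $H$, there is an integer $k_H$ such that every graph of rank-width at least $k_H$ has a vertex-minor isomorphic to $H$.
\end{lemma}

We apply it to the following circle graph $H_p$. Choose $p$ disjoint closed arcs on a circle, and join the two ends of each arc by a chord. We call these chords the \emph{terminals} $1,\dots,p$. For every pair $i<j$, add a chord $e_{ij}$ from the interior of the $i$th arc to the interior of the $j$th arc, keeping all endpoints distinct. Then
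\begin{equation}\label{eq:Hp}
\text{no two terminals are adjacent, and the terminals adjacent to }e_{ij}\text{ are exactly }i\text{ and }j.
\end{equation}
The chords $e_{ij}$ may cross each other. These crossings play no role.

\begin{theorem}\label{thm:lifting}
Suppose that $H_p$ is obtained from $G$ by a given sequence of $\nu_0$ local complementations and vertex deletions. Let $Q=2^b$, and let $B$ be any $p\times p$ interaction matrix over $\Z_Q$ with even entries. Then a sequence of at most $\nu_0+bp^2$ moves transforms $A_G$ into $B$. It can be found in time polynomial in $m$, $\nu_0$ and $b$.
\end{theorem}
\begin{proof}
Modulo $2$, a complementation with $t=1$ is a local complementation. We carry out the given sequence over $\Z_Q$ with $t=1$ and obtain a matrix $A$ with
\begin{equation}\label{eq:parity}
A\equiv A_{H_p}\pmod2.
\end{equation}
We have no control over the higher binary digits of $A$ yet. We show by induction on $s=1,\dots,b$ that further complementations preserve~\eqref{eq:parity} and achieve
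\begin{equation}\label{eq:digits}
A_{ij}\equiv B_{ij}\pmod{2^s}\qquad\text{for all terminals }i,j.
\end{equation}
For $s=1$, both sides are even by~\eqref{eq:Hp} and~\eqref{eq:parity}.

Assume~\eqref{eq:digits} for some $s<b$, and consider a complementation at $e_{ij}$ with $t=2^s$. It changes all entries by even numbers, so~\eqref{eq:parity} is preserved. The entry belonging to two distinct terminals $i',j'$ changes by
\[
2^sA_{i'e_{ij}}A_{j'e_{ij}}.
\]
By~\eqref{eq:Hp} and~\eqref{eq:parity}, the product of the last two factors is odd if and only if $\{i',j'\}=\{i,j\}$. Modulo $2^{s+1}$, the move therefore adds $2^s$ to $A_{ij}$ and leaves all other pairs of terminals unchanged. We perform it for exactly those pairs with $A_{ij}\not\equiv B_{ij}\pmod{2^{s+1}}$. This establishes~\eqref{eq:digits} for $s+1$.

Once $s=b$, we delete all $e_{ij}$ and are left with $B$. In total, we have used at most $\nu_0+b\binom p2$ moves.
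\end{proof}

The graph $G$ in Theorem~\ref{thm:lifting} does not depend on $b$ or $B$. A single graph can thus encode arbitrarily large inputs, and the next lemma supplies a hard one.

\begin{lemma}\label{lem:clique}
Let $\Gamma$ be a graph on $\{0,\dots,N-1\}$ with $N\ge2$, let $\ell\ge2$, and let $p=\ell+\binom\ell2$. Let $Q$ be the power of two with $2N^2\le Q<4N^2$. In time polynomial in $N$ and $\ell$, one can compute a $p\times p$ interaction matrix $B$ with even entries and functions $f'$ such that $T(B,f')$ is $\ell!$ times the number of $\ell$-cliques of $\Gamma$.
\end{lemma}
\begin{proof}
Let $\chi\colon\Z_{Q/2}\to\{0,1\}$ be the indicator function of the numbers $x+Ny$ with $x,y$ adjacent in $\Gamma$. Since $N^2\le Q/2$, distinct ordered pairs $(x,y)$ of vertices give distinct residues. As $\zeta^2$ is a primitive root of unity of order $Q/2$, we can write
\[
\chi(z)=\sum_{\lambda=0}^{Q/2-1}\hat\chi(\lambda)\zeta^{2\lambda z},\qquad\hat\chi(\lambda)\in\Q(\omega).
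\]
We index $B$ by the numbers $1\le i\le\ell$ and the pairs $(i,j)$ with $i<j$. We set $B_{i,(i,j)}=2$ and $B_{j,(i,j)}=2N$, extend symmetrically, and let all other entries be zero. Let $f'_i$ be the indicator function of $\{0,\dots,N-1\}$. Let $f'_{(i,j)}(\lambda)$ equal $\hat\chi(\lambda)$ for $0\le\lambda<Q/2$ and zero otherwise. Summing first over the variables of the pairs gives
\[
T(B,f')=\sum_{\xi_1,\dots,\xi_\ell=0}^{N-1}\ \prod_{i<j}\chi(\xi_i+N\xi_j).
\]
The right-hand side counts the ordered $\ell$-cliques of $\Gamma$.
\end{proof}

\section{Hardness for unbounded rank-width}\label{sec:hardness}

It remains to compute $T(A_G,f)$ from positive scalings of Gibbs kernels. Let $\mathsf{Mass}(\cG)$ be the variant of $\mathsf{Marginals}(\cG)$ that asks only for the sum of all entries of the scaled kernel, with relative error at most $\eps$.

\begin{lemma}\label{lem:mass}
If $\mathsf{Marginals}(\cG)$ or $\mathsf{Transport}(\cG)$ can be solved in fixed-parameter time, then so can $\mathsf{Mass}(\cG)$. The reduction does not change the graph, the points or $\eta$.
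\end{lemma}
\begin{proof}
In the first case, we add up the entries of one marginal.

In the second case, we may assume $n\geq 2$, and we set $\beta_v=\log\gamma_v$. By Lemma~\ref{lem:duality}, there is a rational $\tau\in(0,1/(2n)]$ of polynomial encoding length such that the maximum in~\eqref{eq:dual2} is attained on
\[
\Omega=\{r\in(\Delta^n)^m:(r_v)_i\ge\tau\text{ for all }v,i\}.
\]
After dropping the last entry of each $r_v$, this is a full-dimensional polytope. The function $V^*$ is convex by~\eqref{eq:dual1}, and hence continuous on the relatively open set $(\Delta^n)^m$. It satisfies $|V^*|\le\norm{\cC}_\infty+\eta m\log n$. Lemma~\ref{lem:ellipsoid}, applied to $\Phi(r)=V^*(r)/\eta-\sprod{\beta}{r}$, gives $\log Z(\beta)$ with error at most $\eps/4$. Exponentiation yields the required approximation of $Z(\beta)$.
\end{proof}

\begin{lemma}\label{lem:interpolation}
Let $c$ be non-degenerate, and suppose that $\mathsf{Mass}(\cG)$ can be solved in fixed-parameter time. Given $G\in\cG$, $Q=2^b$ and $f$, one can compute $T(A_G,f)$ with absolute error at most $1/4$. The time is bounded by a computable function of $G$ times a polynomial in $Q$ and the encoding length of $f$, whose degree does not depend on $G$. For $c(x,y)=\norm{x-y}_2^2$, only instances with $\eta=1$ and common equispaced points on a segment are needed.
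\end{lemma}
\begin{proof}
In this proof, ``polynomial'' refers to $m$, $Q$ and the encoding length of $f$. We will construct a symmetric integer-valued function $J$ on $\{0,\dots,Q-1\}^2$ of polynomial magnitude, together with complex numbers $\theta$ and $\psi(\xi)$ of modulus one, such that
\begin{equation}\label{eq:phase}
\theta^{J(\xi,\xi')}=\zeta^{\xi\xi'}\psi(\xi)\psi(\xi').
\end{equation}
Set $\cE(\xi)=\sum_{uv\in E(G)}J(\xi_u,\xi_v)$ and $D=m^2\max|J|$. We will also find a polynomially bounded integer $\Lambda\geq 1$ and, for $s=1,\dots,2D+1$, an instance with $n=Q$ whose Gibbs kernel is
\begin{equation}\label{eq:nodes}
\cK_\xi=q_s^{\cE(\xi)},\qquad q_s=\exp(-s^2/\Lambda).
\end{equation}

\paragraph{Construction for the squared Euclidean cost:}
Let $J(\xi,\xi')=(\xi-\xi')^2$, $\theta=\omega^{-1}$ and $\psi(\xi)=\omega^{-\xi^2}$. Then~\eqref{eq:phase} holds. Place the points at $s\xi/(Q(2D+1))$, $0\le\xi<Q$, on the first coordinate axis and take $\eta=1$. This gives~\eqref{eq:nodes} with $\Lambda=Q^2(2D+1)^2$.

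\paragraph{Construction for a general cost:}
The matrix $\nabla_x\nabla_yc(z,z)$ is symmetric, polynomial in $z$ and not identically zero. Hence there are rational vectors $z\in(0,1)^d$ and $w$ with $w^T\nabla_x\nabla_yc(z,z)w\neq0$. We shorten $w$ so that $z+w\in[0,1]^d$. For a suitable positive integer $a$, we have
\[
a\,c(z+tw,z+t'w)=\sum_{i+j\le\delta}a_{ij}t^i(t')^j,\qquad a_{ij}=a_{ji}\in\Z,\quad a_{11}\ne0,
\]
where $\delta$ is the degree of $c$. These choices depend only on $c$.

Let $M=|a_{11}|Q$ and $\Lambda=a(MQ+1)^\delta$. At all vertices, we use the points
\[
x_\xi=z+\frac{M\xi}{MQ+1}\,w\in[0,1]^d,\qquad 0\le\xi<Q,
\]
and we define
\[
J(\xi,\xi')=\Lambda\,c(x_\xi,x_{\xi'})=\sum_{i+j\le\delta}a_{ij}M^{i+j}(MQ+1)^{\delta-i-j}\xi^i(\xi')^j.
\]
The choice $\eta=1/s^2$ gives~\eqref{eq:nodes}. Terms with $i+j\ge3$ are divisible by $M^3$, and $MQ+1\equiv1\pmod M$. Therefore
\[
J(\xi,\xi')-J(\xi,0)-J(\xi',0)+J(0,0)\equiv a_{11}M^2\xi\xi'\pmod{M^3}.
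\]
Let $\theta_0=\exp(\pi\im\sgn(a_{11})/M^3)$ and $\theta=\theta_0^2$. Then $\theta^{M^3}=1$ and $\theta^{a_{11}M^2}=\zeta$. Thus~\eqref{eq:phase} holds with $\psi(\xi)=\theta_0^{2J(\xi,0)-J(0,0)}$.

\paragraph{Interpolation:}
For vectors $g_1,\dots,g_m$ of length $Q$, consider the Laurent polynomial
\[
F_g(q)=\sum_\xi q^{\cE(\xi)}\prod_vg_v(\xi_v).
\]
Suppose first that the $g_v$ have positive integer entries of polynomial bit length. Then $q^DF_g(q)$ is a polynomial of degree at most $2D$. Its coefficients are non-negative integers with sum $\prod_v\sum_\xi g_v(\xi)$, so they have polynomial bit length. By~\eqref{eq:nodes}, the algorithm for $\mathsf{Mass}(\cG)$ approximates $F_g(q_s)$ for $s=1,\dots,2D+1$.

The nodes $q_s$ lie in $(0,1)$, and their mutual distances are at least
\[
\sigma=\Lambda^{-1}\exp\big(-(2D+1)^2/\Lambda\big).
\]
The coefficients of the Lagrange basis polynomials are therefore bounded by $(2/\sigma)^{2D}$, whose logarithm is polynomial. Consequently, polynomially many digits of the nodes and the values determine every coefficient of $F_g$ with error less than $1/2$. Rounding recovers $F_g$ exactly. In all calls to the algorithm, $L$, $1/\eta$ and $\log(1/\eps)$ are polynomial.

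\paragraph{Complex weights:}
Let $\tilde f_v(\xi)=f_v(\xi)\psi(\xi)^{-\deg(v)}$. By~\eqref{eq:phase},
\[
T(A_G,f)=F_{\tilde f}(\theta).
\]
We round the real and imaginary parts of $\tilde f_v$ to the nearest multiples of $2^{-j}$. If $Y$ bounds all $|f_v(\xi)|$, this changes $F_{\tilde f}(\theta)$ by at most $mQ^m(Y+1)^{m-1}2^{-j}$, which is below $1/8$ for a polynomially bounded $j$. Each rounded vector can be written as
\[
2^{-j}\big(g^{(1)}_v-g^{(2)}_v+\im g^{(3)}_v-\im g^{(4)}_v\big)
\]
with positive integer vectors $g_v^{(1)},\dots,g_v^{(4)}$ of polynomial bit length. Since $F_g$ is multilinear in $g$, we need $4^m$ polynomials of the kind recovered above. We evaluate their linear combination at $\theta$ with error at most $1/8$. The factor $4^m$ depends only on $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}b)]
Suppose that one of the two problems can be solved in fixed-parameter time. By Lemma~\ref{lem:mass}, so can $\mathsf{Mass}(\cG)$. We show how to count the $\ell$-cliques of a graph $\Gamma$ with $N$ vertices, where $\ell,N\ge2$.

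Let $p=\ell+\binom\ell2$. We enumerate $\cG$ and test each member, by exhaustive search, for a vertex-minor isomorphic to $H_p$. Since the rank-width is unbounded, Lemma~\ref{lem:grid} guarantees that this search ends. It returns a graph $G\in\cG$ and a sequence of operations producing $H_p$. The running time of the search and its output are computable functions of $\ell$ alone.

Lemma~\ref{lem:clique} provides $Q<4N^2$, $B$ and $f'$. Theorem~\ref{thm:lifting} provides moves from $A_G$ to $B$, and Lemma~\ref{lem:moves} provides $f$ with
\[
T(A_G,f)=T(B,f')=\ell!\cdot\#\{\ell\text{-cliques of }\Gamma\}.
\]
Lemma~\ref{lem:interpolation} approximates this integer with error at most $1/4$, which determines it. The total time is $h(\ell)N^{O(1)}$ with $h$ computable. The exponent depends only on $c$ and on the assumed algorithm. Hence $\mathsf{FPT}=\#\mathsf{W}[1]$.

The last assertion of Theorem~\ref{thm:main} follows from the last assertions of Lemmas~\ref{lem:mass} and~\ref{lem:interpolation}.
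\end{proof}

\section{Scope of the dichotomy}\label{sec:scope}

\subsection{Impact of the accuracy}

The reduction above requests a number of digits that grows polynomially with $n$. It does not exclude algorithms that are polynomial in $1/\eps$, and it does not concern the unregularized problem. Indeed, for $d=1$ and the squared Euclidean cost, the monotone coupling is optimal on all edges at once, so the unregularized problem is easy on every graph.

For methods that first approximate the Gibbs kernel as in~\cite{Stroessner23}, rank-width remains an obstruction at low accuracy. The \emph{$\alpha$-matricization} of a tensor is the matrix whose rows are indexed by $(i_v)_{v\in\alpha}$ and whose columns are indexed by the remaining indices.

\begin{theorem}\label{thm:rank}
Let $c(x,y)=\norm{x-y}_2^2$, and let $G$ have rank-width at least $k\ge1$. Let all vertices carry the points $\xi/n$, $0\le\xi<n$, on the first coordinate axis, and let $1/\eta\ge n^2(2+k\log n)$. Suppose that $\tilde\cK$ is positive and $\norm{\log\cK-\log\tilde\cK}_\infty\le1$. Then every dimension tree has a node $\alpha$ for which the $\alpha$-matricization of $\tilde\cK$ has rank at least $\lfloor n/(2\cdot k!)\rfloor^k$.
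\end{theorem}
\begin{proof}
The cut matrix of some node $\alpha$ contains a $k\times k$ submatrix $F$ with odd determinant. We fix the indices of all vertices not involved in $F$. Up to positive row and column scalings, the corresponding part of the matricization of $\cK$ is
\[
\exp(2\lambda\,\xi^TF\xi'),\qquad \xi,\xi'\in\{0,\dots,n-1\}^k,\qquad\lambda=1/(\eta n^2).
\]
Let $\nu=\lfloor n/(2\cdot k!)\rfloor$ and $\delta=|\det F|\ge1$. The entries of $\delta F^{-1}$ are integers of modulus at most $(k-1)!$. For $\tau\in\{0,\dots,\nu-1\}^k$, the vector $\xi'=k!\,\nu\mathbf 1+\delta F^{-1}\tau$ is therefore a valid column index.

We select these columns and the rows $\xi\in\{0,\dots,\nu-1\}^k$. After further scalings, the submatrix becomes $\exp(-\lambda\delta\norm{\xi-\tau}_2^2)$. The same selection and scalings, applied to $\tilde\cK$, give diagonal entries at least $e^{-1}$ and off-diagonal entries at most $e^{1-\lambda}\le e^{-1}n^{-k}$. This $\nu^k\times\nu^k$ matrix is strictly diagonally dominant and hence invertible.
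\end{proof}

\begin{rmrk}
Theorem~\ref{thm:rank} also applies to networks with circles and signed cores. Attach vectors $\gamma_v$ to the open edges of a network for $\tilde\cK$, and contract it by merging two tensors at a time. The non-empty sets $\alpha$ of vectors contained in the intermediate tensors form a dimension tree. The result is the inner product of such an intermediate tensor with a tensor that depends only on the other vectors. Its number of entries is thus at least the rank of the $\alpha$-matricization. For unbounded rank-width, no fixed polynomial in $m$, $n$ and $1/\eta$ bounds these sizes.
\end{rmrk}

\subsection{Examples}

Rank-width exceeds treewidth by at most one~\cite{Oum08}, so Theorem~\ref{thm:main}a) covers all classes of bounded treewidth. Complete and complete multipartite graphs have rank-width at most one. More generally, take a graph of bounded treewidth and replace each vertex by an arbitrarily large group, forming either a clique or an independent set. Join two groups completely whenever the original vertices were adjacent. The rank-width stays bounded, while the treewidth need not. The points and marginals within a group may all be different.

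The following hardness statements hold under the assumptions of Theorem~\ref{thm:main}b). The window graph of width $w$ joins $u$ and $v$ whenever $0<|u-v|\le w$. The case $w=2$ is the network with circles in~\cite[Section~6.3]{Stroessner23}. Every fixed width is tractable. The class of all window graphs has unbounded clique-width~\cite{Heggernes16} and is therefore hard.

For graphs of bounded degree, bounded clique-width implies bounded treewidth~\cite{Gurski00}. Among such classes, the low rank of the cost thus adds no tractable cases. In particular, square grids are hard. Passing to the complement of a graph changes the rank of each cut matrix by at most one. Hence complements of square grids are hard as well, although they differ from the tractable complete graphs in fewer than $2m$ edges.

\section{Conclusion}\label{sec:conclusion}

We have classified the recursively enumerable classes of unweighted graphs on which entropic multi-marginal optimal transport with a fixed non-degenerate symmetric polynomial cost can be solved to high accuracy in polynomial time, assuming $\mathsf{FPT}\neq\#\mathsf{W}[1]$. They are the classes of bounded rank-width. A non-negative tree tensor network handles all of them, and no other method handles any further class.

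The result is a complexity classification, and we have not tested the construction numerically. The exponent in Theorem~\ref{thm:network} is exponential in the rank-width, and our reduction gives no matching growth rate. The hardness proof does not cover prescribed unequal edge weights, degenerate costs such as $\norm{x-y}_2^4$, or non-polynomial costs such as the Coulomb cost. The classification for general algorithms with running time polynomial in $1/\eps$ also remains open.

\end{document}
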